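\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\est}{\widetilde{\nabla}}
\newcommand{\rms}[1]{[\![#1]\!]}

\title{\textbf{A Short Analysis of Momentum with Variance Reduction\\ for Nonconvex Composition Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Zhou showed that their momentum method MVRC solves nonconvex composition problems with $\cO(n+\sqrt n\epsilon^{-2})$ samples in the finite-sum case and $\cO(\epsilon^{-3})$ samples in the online case. Their proof solves the momentum recursion in closed form and estimates the resulting nested sums, separately for diminishing and constant momentum. We give a short, self-contained proof that never solves the recursion. The gap between the iterate and the query point evolves by convex combinations, and one telescoping sum controls it for both schedules. The theorem then reduces to a linear inequality in one unknown. The proof covers all the original stepsizes, admits further momentum schedules, and removes the dependence of the bounds on the momentum coefficient. The guarantees for gradient dominant objectives and for a stochastic outer function follow from the same lemmas.
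\end{abstract}

\section{Introduction}
Policy evaluation, risk-averse portfolio selection and other learning tasks lead to the problem
\begin{equation}
\min_{x\in\R^d}\ \Phi(x)=F(x)+r(x),\qquad F(x)=f\big(g(x)\big), \tag{P}
\end{equation}
where $f:\R^p\to\R$ and $g:\R^d\to\R^p$ are smooth and $r$ is convex. The inner map $g$, and possibly $f$, is a large average or an expectation, so $\nabla F$ has to be estimated from samples.

\citet{zx19,zx21} obtained near-optimal sample complexities for (P) by tracking $g$ and its Jacobian $g'$ with the SARAH/SPIDER estimator. \citet{cz20} added a momentum step that needs only one proximal evaluation. Their main result (their Theorem 1, with Theorem 2 as its constant-momentum counterpart) says that the resulting algorithm MVRC-1 keeps these complexities.

Momentum accounts for most of the length of their proof. The gradient is estimated at a point $z_t$ that differs from the iterate $x_t$, and the difference is expanded as a weighted sum of all past steps. This expansion enters the variance bound, the descent inequality and the bound on the gradient mapping. The resulting sums are then reordered and evaluated with formulas specific to the schedule. This raises two questions.
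\begin{itemize}
\item The final bounds involve only totals over the whole run. \emph{Can these totals be controlled without expanding the momentum recursion?}
\item Diminishing and constant momentum have separate proofs, and the second loses powers of the momentum coefficient. \emph{Is there one argument for both, without that loss?}
\end{itemize}
We answer both affirmatively. Table~\ref{tab} compares the two analyses.

\subsection{Our Contributions}
We first prove the main result of \citet{cz20} at full strength (Theorem~\ref{thm1}). The proof follows the single scalar
\[
m_t=\|x_{t+1}-x_t\|+\|z_t-x_t\|.
\]
Three short lemmas show that $m_t$ controls the estimation error and the gradient mapping, and that the decrease of $\Phi$ in turn controls $m_t$. All that the proof needs from the momentum schedule, besides its range, is that $1/\alpha_t$ grows by at most $1/2$ per step.

We then derive their remaining guarantees, for gradient dominant objectives (Theorem~\ref{thm2}) and for the two-level algorithm MVRC-2 (Theorem~\ref{thm3}), with no further lemma. Only textbook facts about sample means, smooth functions and proximal mappings are used without proof.

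\begin{table}[t]
\centering\small
\caption{The two analyses of MVRC-1. Here $\alpha$ is the constant momentum coefficient, $\beta$ the stepsize, $T$ the number of iterations and $\Delta$ the initial optimality gap.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
 & \citet{cz20} & This paper\\
\midrule
Momentum schedules & two, with one proof each & any satisfying \eqref{sched}, one proof\\
Momentum recursion & solved in closed form & one-step inequality\\
Schedule-specific series & three & none\\
Bound on the gradient mapping & second round of nested sums & triangle inequality\\
Stepsize limit, $\alpha_t\equiv\alpha$ & $\Theta(\alpha/L_F)$ & $1/(16L_F)$\\
Finite-sum rate, $\alpha_t\equiv\alpha$ & $\cO(\Delta/(\alpha T\beta))$ & $\cO(\Delta/(T\beta))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
\textbf{Momentum and variance reduction:} The three-sequence scheme was analyzed for nonconvex problems by \citet{gl16}, who derived the recursion for the gap, solved it, and applied Jensen's inequality to the solution. Its version with one proximal step appears in \citet{zhou19,wang19,zhou20}. The analyses of \citet{zhou19} and \citet{cz20} inherit the closed form, and our Lemma~\ref{lem:mom} replaces it. That lemma is a Hardy-type inequality. Telescoping proofs of such inequalities go back to \citet{elliott}, and bounded increments of $1/\alpha_t$ are the condition of \citet{cartlidge} for weighted means. One-step potentials are also familiar for momentum applied to the gradient estimate \citep{storm,gao24}. The recursive estimator is due to \citet{sarah} and \citet{spider}, and Lemma~\ref{lem:var} is their variance bound in summed form. The way we combine the lemmas is a small-gain argument in the sense of \citet{zames}.

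\medskip\noindent
\textbf{Stochastic composition optimization:} \citet{wfl17} analyzed stochastic gradient methods for (P). We take from \citet{zx19} the splitting \eqref{split} of the gradient error. The normalized step of MVRC-2 and the treatment of its descent inequality come from \citet{zx21}. The pathwise bound on the Jacobian estimate in Appendix~\ref{app:two} follows \citet{cz20}, who adapted the analysis of that paper.

\section{Momentum with SpiderBoost for the Problems $(\Sigma^1)$ and $(\E^1)$}
We begin with a deterministic outer function:
\[
(\Sigma^1):\ \min_x\ f\Big(\frac1n\sum_{i=1}^n g_i(x)\Big)+r(x),\qquad\qquad
(\E^1):\ \min_x\ f\big(\E_\xi g_\xi(x)\big)+r(x).
\]
In $(\Sigma^1)$, the index $\xi$ is uniform on $\{1,\dots,n\}$.

\subsection{The Algorithm}
For a random map $\phi_\xi$, let $\phi_{\mathcal S}$ be its average over a batch $\mathcal S$. Given an epoch length $\tau$, the recursive estimator along points $q_t$ is
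\begin{equation}\label{rec}
\widetilde\phi_t=
\begin{cases}
\phi_{\mathcal S_t}(q_t) & \text{if }\tau\mid t\quad\text{(a \emph{refresh})},\\
\widetilde\phi_{t-1}+\phi_{\mathcal S_t}(q_t)-\phi_{\mathcal S_t}(q_{t-1}) & \text{otherwise}\quad\text{(an \emph{inner step})}.
\end{cases}
\end{equation}
Each batch is drawn independently of the past, either i.i.d.\ or, for finite sums, uniformly without replacement. For finite sums a refresh uses the whole index set. Algorithm~\ref{alg1} recalls MVRC-1.

\begin{algorithm}[h]
\caption{MVRC-1 \citep{cz20}}\label{alg1}
Set $y_0=x_0\in\operatorname{dom}r$. For $t=0,\dots,T-1$:
\begin{enumerate}\itemsep0pt
\item $z_t=(1-\alpha_{t+1})y_t+\alpha_{t+1}x_t$.
\item Draw a batch $\mathcal A_t$. Form $\widetilde g_t,\widetilde g'_t$ by \eqref{rec} with $q_t=z_t$, and put $\est_t=\widetilde g_t'^{\top}\nabla f(\widetilde g_t)$.
\item $x_{t+1}=\prox_{\lambda_t r}(x_t-\lambda_t\est_t)$.
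\item $y_{t+1}=z_t+\frac{\beta}{\lambda_t}(x_{t+1}-x_t)$.
\end{enumerate}
Return $z_\zeta$, with $\zeta$ uniform on $\{0,\dots,T-1\}$ and independent of the run.
\end{algorithm}

\subsection{Convergence Analysis in the Nonconvex Case}\label{sec:main}
The hypotheses are those of \citet{cz20}. Vectors carry the Euclidean norm and matrices the Frobenius norm, as the variance identities in that work also require. The operator norm is written $\|\cdot\|_{\rm op}$.

\begin{assum}\label{a1}
The maps $f$, $\nabla f$, $g_\xi$, $g'_\xi$ are Lipschitz with constants $l_f$, $L_f$, $l_g$, $L_g$, respectively, for every $\xi$. The function $r$ is proper, closed and convex, and $\Phi^*=\inf\Phi$ is finite.
\end{assum}

\begin{assum}[Online problems only]\label{a2}
At every $x$, we have $\E_\xi\|g_\xi(x)-g(x)\|^2\le\sigma_g^2$ and $\E_\xi\|g'_\xi(x)-g'(x)\|^2\le\sigma_{g'}^2$.
\end{assum}

We write
\[
L_F=l_fL_g+l_g^2L_f,\qquad \sigma_0^2=2(l_f^2\sigma_{g'}^2+l_g^2L_f^2\sigma_g^2),\qquad \Delta=\Phi(x_0)-\Phi^*.
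\]

\noindent\textbf{Evaluation metric:} Stationarity is measured by $\G_\lambda(x)=\lambda^{-1}\big(x-\prox_{\lambda r}(x-\lambda\nabla F(x))\big)$. The output is \emph{$\epsilon$-accurate} if $\E\|\G_{\lambda_\zeta}(z_\zeta)\|\le\epsilon$. In sample complexities, $\beta$, $\Delta$ and the Lipschitz and variance constants are regarded as fixed.

\medskip\noindent\textbf{Momentum schedules:} We call deterministic parameters \emph{admissible} if $\alpha_0\in(0,2]$, $\alpha_t\in(0,1]$ for $t\ge1$, and
\begin{equation}\label{sched}
\frac1{\alpha_{t+1}}\le\frac1{\alpha_t}+\frac12,\qquad \beta\le\lambda_t\le(1+\alpha_t)\beta\qquad(t\ge0).
\end{equation}
In particular $\lambda_t\le3\beta$. Both $\alpha_t=\frac2{t+1}$ and $\alpha_t\equiv\alpha\in(0,1]$ qualify.

\begin{thm}[Diminishing and constant momentum]\label{thm1}
Under Assumptions \ref{a1} and \ref{a2}, run MVRC-1 with admissible parameters and $0<\beta\le1/(16L_F)$.
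\begin{itemize}
\item For $(\Sigma^1)$, take $\tau=\lfloor\sqrt n\rfloor$, with batches of size $B=n$ at refreshes and $\tau$ at inner steps. Then
\[
\E\|\G_{\lambda_\zeta}(z_\zeta)\|^2\le\frac{400\,\Delta}{T\beta},
\]
and $\cO(n+\sqrt n\epsilon^{-2})$ samples give an $\epsilon$-accurate output.
\item For $(\E^1)$, take $\tau=\lfloor\sqrt{2\sigma_0^2\epsilon^{-2}}\rfloor\ge1$, with batches of size $B=\lceil2\sigma_0^2\epsilon^{-2}\rceil$ at refreshes and $\tau$ at inner steps. Then
\[
\E\|\G_{\lambda_\zeta}(z_\zeta)\|^2\le800\Big(\epsilon^2+\frac{\Delta}{T\beta}\Big),
\]
and $\cO(\epsilon^{-3})$ samples give an $\epsilon$-accurate output.
\end{itemize}
\end{thm}

The proof is in Appendices \ref{app:lem} and \ref{app:main}. Theorems 1 and 2 of \citet{cz20} assume that $1/\beta$ is at least
\[
2\sqrt{16L_F^2+6G_0}+8L_F\qquad\text{and}\qquad 4\sqrt{(1+\alpha^{-1})^2L_F^2+3G_0}+4(1+\alpha^{-1})L_F,
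\]
respectively, where $G_0=2(l_g^4L_f^2+l_f^2L_g^2)$. Both expressions are at least $16L_F$, so Theorem~\ref{thm1} contains both results. Their statements leave the universal constants unspecified. Ours are not optimized, and they exceed the values in their appendix for diminishing momentum.

\medskip\noindent\textbf{Periodic restart:} Suppose that MVRC-1 is run $M$ times, each run starting at the last iterate $x_T$ of the previous one, and that the output is uniform over all $MT$ query points. Then both bounds hold with $MT$ in place of $T$ (Appendix~\ref{app:restart}). \citet{cz20} write $x_{T-1}$ for the restart point, but the sum in their proof telescopes at $x_T$, so we use $x_T$.

\section{MVRC-1 under the Gradient Dominant Condition}
Restarting from the output gives linear convergence under the following condition.

\begin{assum}\label{a3}
We have $r\equiv0$, and for some $v>0$, $F(x)-F^*\le\frac v2\|\nabla F(x)\|^2$ at every $x$, where $F^*=\inf F$.
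\end{assum}

\begin{thm}\label{thm2}
Add Assumption~\ref{a3} to the setting of Theorem~\ref{thm1}. Put $\epsilon_0=0$ for $(\Sigma^1)$ and $\epsilon_0=\epsilon$ for $(\E^1)$. Then
\begin{equation}\label{pl}
\E F(z_\zeta)-F^*\le400v\Big(\epsilon_0^2+\frac{\Delta}{T\beta}\Big).
\end{equation}
If $T=\max\{\lceil800v/\beta\rceil,\tau\}$ and each run starts at the previous output, then the output $z^{(M)}$ of run $M$ satisfies
\[
\E F(z^{(M)})-F^*\le2^{-M}\Delta+800v\epsilon_0^2,\qquad
\E\|\nabla F(z^{(M)})\|^2\le2^{1-M}\Delta/v+1600\epsilon_0^2 .
\]
The sample complexity is $\cO((n+\sqrt n\,v)\log\frac1\epsilon)$ for $(\Sigma^1)$ and $\cO((\epsilon^{-2}+v\epsilon^{-1})\log\frac1\epsilon)$ for $(\E^1)$.
\end{thm}

This gives Theorems 3 and 4 of \citet{cz20}. The online complexity is within their $\cO(v\epsilon^{-2}\log\frac1\epsilon)$, since $\|\nabla F\|^2\le2L_F(F-F^*)$ forces $v\ge1/L_F$ for nonconstant $F$.

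\section{Momentum with SPIDER for the Problems $(\Sigma^2)$ and $(\E^2)$}
Now the outer function is sampled as well. Problem $(\Sigma^2)$ is $(\Sigma^1)$ with $f=\frac1N\sum_{k=1}^Nf_k$, and $(\E^2)$ is $(\E^1)$ with $f=\E_\eta f_\eta$.

\subsection{The Algorithm}
MVRC-2 tracks $\nabla f$ with a third estimator and caps the length of each step; see Algorithm~\ref{alg2}.

\begin{algorithm}[h]
\caption{MVRC-2 \citep{cz20}}\label{alg2}
In Algorithm~\ref{alg1}, replace steps 2 and 3 by:
\begin{enumerate}\itemsep0pt
\item[2.] Draw independent batches $\mathcal A_t,\mathcal A'_t,\mathcal B_t$. Use the first two to form $\widetilde g_t,\widetilde g'_t$ by \eqref{rec} with $q_t=z_t$. Use the third to form $\widetilde f'_t$ by \eqref{rec} with $\phi_\eta=\nabla f_\eta$ and $q_t=\widetilde g_t$. Put $\est_t=\widetilde g_t'^{\top}\widetilde f'_t$.
\item[3.] $\widetilde x_{t+1}=\prox_{\lambda_tr}(x_t-\lambda_t\est_t)$ and $x_{t+1}=x_t+\theta_t(\widetilde x_{t+1}-x_t)$, where $\theta_t=\min\big\{\frac{\epsilon\lambda_t}{\|\widetilde x_{t+1}-x_t\|},\frac12\big\}$.
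\end{enumerate}
\end{algorithm}

\subsection{Convergence Analysis in the Nonconvex Case}
\begin{assum}\label{a4}
Each $f_\eta$ has the Lipschitz properties required of $f$ in Assumption~\ref{a1}. For $(\E^2)$, also $\E_\eta\|\nabla f_\eta(u)-\nabla f(u)\|^2\le\sigma_{f'}^2$ at every $u$.
\end{assum}

\begin{thm}[Diminishing and constant momentum]\label{thm3}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, run MVRC-2 with admissible parameters and $0<\beta\le1/L_F$. Fix $\kappa\ge1$, and let each inner batch have size at least $\tau/\kappa^2$ or be the whole index set.
\begin{itemize}
\item For $(\Sigma^2)$, take $\tau=\lfloor\sqrt{\max\{N,n\}}\rfloor$ and $\epsilon\le l_fl_g/\sqrt{\max\{N,n\}}$.
\item For $(\E^2)$, take $\tau=\lfloor l_fl_g/\epsilon\rfloor\ge1$. At refreshes, let $|\mathcal A_t|$, $|\mathcal A'_t|$, $|\mathcal B_t|$ be at least $(\frac{l_gL_f\sigma_g}{\kappa\epsilon})^2$, $(\frac{l_f\sigma_{g'}}{\kappa\epsilon})^2$, $(\frac{l_g\sigma_{f'}}{\kappa\epsilon})^2$, respectively.
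\end{itemize}
In both cases
\[
\E\|\G_{\lambda_\zeta}(z_\zeta)\|\le140\kappa\epsilon+\frac{\Delta}{\beta\epsilon T}.
\]
For fixed $\kappa$ and batches of the stated orders, the sample complexities are $\cO(N+n+\sqrt{\max\{N,n\}}\,\epsilon^{-2})$ and $\cO(\epsilon^{-3})$, respectively.
\end{thm}

With $\beta$ of order $1/L_F$, this gives Theorems 5 and 6 of \citet{cz20}, whose notation suppresses the factor $1/\beta$. The parameter $\kappa$ accounts for the constants in their batch sizes. Their term $\epsilon/\alpha$ improves to $\epsilon$, and no relation between $N$ and $n$ is needed.

\section{Conclusion}
The guarantees for MVRC need no explicit formula for the momentum sequence. The effect of momentum is contained in one deterministic lemma, proved by convexity and telescoping, and the rest of the argument is that of a proximal gradient method with inexact gradients. Since the lemma does not depend on how $x_{t+1}$ is computed, it applies equally when this momentum scheme is paired with other estimators.

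\appendix
\section*{Supplemental Materials}

\section{Auxiliary Lemmas for Theorem~\ref{thm1}}\label{app:lem}
Throughout, the parameters are admissible, sums run over $0\le t<T$, and $z_T$ is defined by step 1. Put
\[
s_t=x_{t+1}-x_t,\qquad w_t=z_t-x_t,\qquad m_t=\|s_t\|+\|w_t\|,\qquad e_t=\|\est_t-\nabla F(z_t)\|.
\]
For a random sequence $X$, let $\rms X=\big(\frac1T\sum_t\E\|X_t\|^2\big)^{1/2}$. This is the $L^2$ norm of $X_\zeta$, so it obeys the triangle inequality.

Since $\|\nabla f\|\le l_f$ and $\|g'\|_{\rm op}\le l_g$, adding and subtracting $g'(z)^\top\nabla f(u)$ gives, for all $J,u,z$,
\begin{equation}\label{split}
\|J^\top\nabla f(u)-\nabla F(z)\|\le l_f\|J-g'(z)\|+l_gL_f\|u-g(z)\|.
\end{equation}
The choice $J=g'(x)$, $u=g(x)$ shows that $\nabla F$ is $L_F$-Lipschitz.

\begin{lemma}[Momentum]\label{lem:mom}
On every sample path of either algorithm,
\[
\|z_{t+1}-z_t\|\le m_t\qquad\text{and}\qquad\sum_tm_t^2\le10\beta\sum_t\frac{\|s_t\|^2}{\lambda_t}.
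\]
\end{lemma}

\begin{proof}
Write $a=\alpha_{t+2}$. Steps 1 and 4 give
\[
w_{t+1}=(1-a)(y_{t+1}-x_{t+1})=(1-a)w_t-cs_t,\qquad c=(1-a)\frac{\lambda_t-\beta}{\lambda_t}.
\]
By \eqref{sched}, $1/a-1\le1/\alpha_t$, that is, $(1-a)\alpha_t\le a$. Hence $0\le c\le a\beta/\lambda_t\le1$. The first claim follows from $z_{t+1}-z_t=s_t+w_{t+1}-w_t=(1-c)s_t-aw_t$. We also get
\begin{equation}\label{avg}
\|w_{t+1}\|\le(1-a)\|w_t\|+a\,\frac{\beta}{\lambda_t}\|s_t\|.
\end{equation}
The right side is a convex combination. Square it using convexity, divide by $a$, and use $1/a-1\le1/\alpha_{t+1}-1/2$ and $\beta\le\lambda_t$:
\[
\frac{\|w_{t+1}\|^2}{\alpha_{t+2}}\le\frac{\|w_t\|^2}{\alpha_{t+1}}-\frac{\|w_t\|^2}{2}+\frac{\beta}{\lambda_t}\|s_t\|^2 .
\]
As $w_0=0$, this telescopes to $\sum_t\|w_t\|^2\le2\beta\sum_t\|s_t\|^2/\lambda_t$. The second claim now follows from $m_t^2\le2\|s_t\|^2+2\|w_t\|^2$ and $\lambda_t\le3\beta$.
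\end{proof}

The next two lemmas are standard. Theorem~\ref{thm1} needs only the cases $\kappa=1$ and $\theta_t=1$.

\begin{lemma}[Variance]\label{lem:var}
In \eqref{rec}, let $\phi=\E_\xi\phi_\xi$ and $\delta_t=\widetilde\phi_t-\phi(q_t)$, where $q_t$ and $m_{t-1}$ are determined before $\mathcal S_t$ is drawn. Suppose that $\E\|\delta_t\|^2\le\rho^2$ at refreshes. At inner steps, suppose that $\|\phi_\xi(q_t)-\phi_\xi(q_{t-1})\|\le\ell m_{t-1}$ for all $\xi$, and that $\mathcal S_t$ has size at least $\tau/\kappa^2$ or is the whole index set. Then
\[
\rms\delta^2\le\rho^2+\kappa^2\ell^2\rms m^2,\qquad\text{and so}\qquad\rms\delta\le\rho+\kappa\ell\rms m.
\]
\end{lemma}

\begin{proof}
At an inner step, condition on everything drawn before $\mathcal S_t$. Then $\delta_t-\delta_{t-1}$ is the centered sample mean of vectors of norm at most $\ell m_{t-1}$. It has mean zero and second moment at most $\kappa^2\ell^2m_{t-1}^2/\tau$. Therefore
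\[
\E\|\delta_t\|^2\le\E\|\delta_{t-1}\|^2+\frac{\kappa^2\ell^2}{\tau}\E m_{t-1}^2 .
\]
Each such increment is carried for at most $\tau$ steps before the next refresh. Hence $\sum_t\E\|\delta_t\|^2\le T\rho^2+\kappa^2\ell^2\sum_t\E m_t^2$.
\end{proof}

\begin{lemma}[Proximal step]\label{lem:prox}
For MVRC-1, set $\theta_t=1$ and $\widetilde x_{t+1}=x_{t+1}$. Then both algorithms satisfy
\begin{align}
\Phi(x_{t+1})-\Phi(x_t)&\le-\frac{\|s_t\|^2}{\theta_t\lambda_t}+\|s_t\|(e_t+L_Fm_t),\label{desc}\\
\|\G_{\lambda_t}(z_t)\|&\le\frac{\|s_t\|}{\theta_t\lambda_t}+\frac{\|w_t\|}{\lambda_t}+e_t.\label{map}
\end{align}
\end{lemma}

\begin{proof}
Optimality of the proximal step gives $(x_t-\widetilde x_{t+1})/\lambda_t-\est_t\in\partial r(\widetilde x_{t+1})$. By convexity of $r$,
\[
r(x_{t+1})-r(x_t)\le\theta_t\big(r(\widetilde x_{t+1})-r(x_t)\big)\le-\frac{\|s_t\|^2}{\theta_t\lambda_t}-\langle\est_t,s_t\rangle.
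\]
Add $F(x_{t+1})-F(x_t)\le\langle\nabla F(x_t),s_t\rangle+\frac{L_F}2\|s_t\|^2$ and use $\|\nabla F(x_t)-\est_t\|\le e_t+L_F\|w_t\|$. This proves \eqref{desc}.

Both $P=\prox_{\lambda_tr}$ and $I-P$ are nonexpansive \citep[Chapter 12]{bc}. So $H(x,h)=x-P(x-\lambda_th)$ is $1$-Lipschitz in $x$ and $\lambda_t$-Lipschitz in $h$. Comparing $H(z_t,\nabla F(z_t))=\lambda_t\G_{\lambda_t}(z_t)$ with $H(x_t,\est_t)=-s_t/\theta_t$ proves \eqref{map}.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{app:main}
Let $D=\sqrt{\Delta/(T\beta)}$, and put $\epsilon_0=0$ for $(\Sigma^1)$ and $\epsilon_0=\epsilon$ for $(\E^1)$. By \eqref{rec}, $\|\widetilde g_t'\|_{\rm op}\le2\tau l_g$, so $\|\est_t\|\le2\tau l_gl_f$. The iterates up to time $T$ are therefore bounded by a deterministic constant, and $\rms m<\infty$.

\emph{The movement controls the error.} Since $\|z_t-z_{t-1}\|\le m_{t-1}$, Lemma~\ref{lem:var} applies to $\widetilde g'_t$ with $\ell=L_g$ and to $\widetilde g_t$ with $\ell=l_g$. For $(\Sigma^1)$, both have $\rho=0$. For $(\E^1)$, they have $\rho=\sigma_{g'}/\sqrt B$ and $\rho=\sigma_g/\sqrt B$, and $l_f\sigma_{g'}+l_gL_f\sigma_g\le\sigma_0\le\epsilon\sqrt B$. Thus \eqref{split} gives
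\begin{equation}\label{err}
\rms e\le\epsilon_0+L_F\rms m.
\end{equation}

\emph{The error controls the movement.} By Young's inequality and $\lambda_t\le3\beta$, the right side of \eqref{desc} is at most $-\frac{\|s_t\|^2}{2\lambda_t}+\frac{3\beta}2(e_t+L_Fm_t)^2$. Summing over $t$ and applying Lemma~\ref{lem:mom},
\begin{equation}\label{path}
\sum_tm_t^2\le20\beta\big(\Phi(x_0)-\Phi(x_T)\big)+30\beta^2\sum_t(e_t+L_Fm_t)^2.
\end{equation}

\emph{Combining the two.} Divide \eqref{path} by $T\beta^2$, take expectations and then square roots. With $\sqrt{30}<\frac{11}2$, \eqref{err} and $\beta L_F\le\frac1{16}$, we get
\[
\frac{\rms m}{\beta}\le\frac{11}2\big(D+\epsilon_0+2L_F\rms m\big)\le\frac{11}2(D+\epsilon_0)+\frac{11}{16}\,\frac{\rms m}{\beta}.
\]
Hence $\rms m/\beta\le\frac{88}5(D+\epsilon_0)$. By \eqref{map}, $\lambda_t\ge\beta$ and \eqref{err},
\[
\big(\E\|\G_{\lambda_\zeta}(z_\zeta)\|^2\big)^{1/2}\le\frac{\rms m}{\beta}+\rms e\le\frac{17}{16}\,\frac{\rms m}{\beta}+\epsilon_0\le20(D+\epsilon_0).
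\]
Squaring gives both stated bounds.

\emph{Sample complexity.} In both cases $B\le(\tau+1)^2\le4\tau^2$. So the number of evaluations of $(g_\xi,g'_\xi)$ is at most
\begin{equation}\label{cost}
\lceil T/\tau\rceil B+2\tau T\le B+6\tau T.
\end{equation}
Take $T=1+\lfloor1600\Delta/(\beta\epsilon^2)\rfloor$, and for $(\E^1)$ define $\tau$ and $B$ with $\epsilon/40$ in place of $\epsilon$. The output is then $\epsilon$-accurate, and \eqref{cost} is $\cO(n+\sqrt n\epsilon^{-2})$ or $\cO(\epsilon^{-3})$, respectively. \qed

\subsection{Convergence under Periodic Restart}\label{app:restart}
Let $\rms\cdot$ average over all $MT$ iterations. The squared inequality of Lemma~\ref{lem:var} holds for each run and hence for their average, so \eqref{err} remains valid. When \eqref{path} is summed over the runs, the differences of $\Phi$ telescope to at most $\Delta$. The rest of the proof applies with $D=\sqrt{\Delta/(MT\beta)}$. \qed

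\section{Proof of Theorem~\ref{thm2}}
Here $\G_\lambda=\nabla F$, so Theorem~\ref{thm1} and Assumption~\ref{a3} give \eqref{pl}. Let $\Delta_j=\E F(z^{(j)})-F^*$, with $\Delta_0=\Delta$. Apply Theorem~\ref{thm1} conditionally on the starting point of run $j$. Since $T\beta\ge800v$,
\[
\frac2v\Delta_j\le\E\|\nabla F(z^{(j)})\|^2\le800\epsilon_0^2+\frac{\Delta_{j-1}}v .
\]
Induction gives $\Delta_j\le2^{-j}\Delta+800v\epsilon_0^2$, and substituting this into the right side gives the gradient bound. So $M=\cO(\log\frac1\epsilon)$ runs suffice, after rescaling $\epsilon$ by a constant. By \eqref{cost} and $\tau^2\le B$, each run costs $\cO(B+\tau v/\beta)$. \qed

\section{Proof of Theorem~\ref{thm3}}\label{app:two}
\emph{Movement.} The normalization ensures $\|s_t\|\le\epsilon\lambda_t$. Induction in \eqref{avg} then gives $\|w_t\|\le\beta\epsilon$. Hence $m_t\le4\beta\epsilon$ and $L_Fm_t\le4\epsilon$ on every sample path.

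\emph{Error.} At an inner step, $\|\widetilde g_t-\widetilde g_{t-1}\|\le l_gm_{t-1}$ and $\|\widetilde g'_t-\widetilde g'_{t-1}\|\le L_gm_{t-1}$. Since $\tau\epsilon\le l_fl_g$ and $\beta l_fL_g\le1$, summing from the last refresh gives $\|\widetilde g'_t\|_{\rm op}\le l_g+4\tau L_g\beta\epsilon\le5l_g$. By \eqref{split},
\[
e_t\le5l_g\|\widetilde f'_t-\nabla f(\widetilde g_t)\|+l_f\|\widetilde g'_t-g'(z_t)\|+l_gL_f\|\widetilde g_t-g(z_t)\|.
\]
Lemma~\ref{lem:var} applies to these three errors with $(\rho,\ell)$ equal to
\[
\Big(\frac{\kappa\epsilon}{l_g},\,L_fl_g\Big),\qquad\Big(\frac{\kappa\epsilon}{l_f},\,L_g\Big),\qquad\Big(\frac{\kappa\epsilon}{l_gL_f},\,l_g\Big).
\]
For the first, note that $\widetilde g_t$ is determined before $\mathcal B_t$ is drawn. Therefore $\E e_\zeta\le\rms e\le7\kappa\epsilon+6\kappa L_F\rms m\le31\kappa\epsilon$.

\emph{Descent.} Let $p_t=\|s_t\|/(\theta_t\lambda_t)$. Then $\theta_tp_t^2=\min\{\epsilon p_t,\frac12p_t^2\}\ge\epsilon p_t-\frac12\epsilon^2$, so \eqref{desc} gives
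\[
\epsilon\lambda_tp_t\le\Phi(x_t)-\Phi(x_{t+1})+\epsilon\lambda_t\big(e_t+\tfrac92\epsilon\big).
\]
Using $\beta\le\lambda_t\le3\beta$ and summing, $\E p_\zeta\le\Delta/(\beta\epsilon T)+3\E e_\zeta+\frac{27}2\epsilon$. By \eqref{map}, $\|\G_{\lambda_t}(z_t)\|\le p_t+\epsilon+e_t$. Hence
\[
\E\|\G_{\lambda_\zeta}(z_\zeta)\|\le\frac{\Delta}{\beta\epsilon T}+124\kappa\epsilon+\frac{29}2\epsilon\le\frac{\Delta}{\beta\epsilon T}+140\kappa\epsilon.
\]

\emph{Sample complexity.} After rescaling $\epsilon$ by a constant, $T=\cO(\epsilon^{-2})$ iterations suffice. A refresh costs $\cO(\tau^2)$ samples and an inner step costs $\cO(\tau)$. The total is $\cO(\tau^2+\tau T)$, which is the stated complexity in each case. \qed

\end{document}
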